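\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithmic,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{Reverse-Engineering Deep ReLU Networks\\ Through Unknown Smooth Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tN}{\tilde{\mathcal{N}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tu}{{\tilde u}}
\newcommand{\tv}{{\tilde v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\maketitle

\begin{abstract}
Methods for recovering a deep ReLU network from its output rely on that output being piecewise linear. We prove that recovery remains possible without this property. Let the input pass through an unknown smooth encoder, let every neuron receive an unknown smooth perturbation, and let the output pass through an unknown increasing smooth map that may depend on the input. Under the assumptions of Rolnick and K\"ording, with their connectedness condition made explicit, the observed function still determines the architecture and all weights after the first layer, up to permutation and scaling. If boundaries meet four at a time, the weights between hidden layers are determined, up to signs, by the boundary set alone, even when that set is known only up to diffeomorphism. The biases and the first layer can also be recovered when the encoder and output distortion are analytic, and cannot be recovered when they are merely smooth.
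\end{abstract}

\section{Introduction}
A ReLU network is seldom observed in isolation. Its input may come from a feature extractor, its neurons may receive signals from the rest of a larger system, and its output may be calibrated before release. \citet{rk} showed that an isolated network can often be reverse-engineered by reading its weights from the equations of the hyperplanes that separate its linear regions. After an unknown nonlinear change of the input, these hyperplanes become unknown curved surfaces, and the method has nothing to read.

One might therefore hope to protect a confidential network by warping its input and adding a secret smooth function to its output. The same obstacle arises in neuroscience, where a circuit is stimulated through an unknown sensory transformation and recorded through an unknown response curve.

In this work, we show that the weights survive such distortions. Where a neuron switches on, the gradient of the observed function jumps. The jump is the product of a factor that depends on the distortions and a \emph{gain} that depends only on the downstream weights and activation states. When the neuron's boundary crosses that of a later neuron, the first factor is continuous but the gain changes abruptly. The ratio of the jumps just before and just after the crossing is therefore free of distortion, and we prove that these ratios determine the weights.

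Our contributions are as follows.
\begin{itemize}
\item We recover the architecture and weights of a ReLU network of any depth through unknown $C^1$ distortions of its input, its hidden preactivations and its output (Theorem~\ref{thm:weights}). Only pairwise intersections of boundaries are needed.
\item With four-fold intersections, we prove that the hidden weights are diffeomorphism invariants of the boundary (Theorem~\ref{thm:boundary}). This also holds for unknown activations that have a kink but are not piecewise linear.
\item We recover the biases and the first layer in the analytic case (Theorem~\ref{thm:analytic}), and show that analyticity cannot be weakened to smoothness, nor four-fold intersections to three-fold ones (Theorem~\ref{thm:limits}).
\end{itemize}

To our knowledge, all earlier theorems that identify the weights of a deep ReLU network require access to the network in affine input coordinates. Here uniqueness holds within an infinite-dimensional class of competing models, on whose weights nothing is assumed. The undistorted problem is a special case.

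\section{Related work}
The closest result is Theorem~2 of \citet{rk}, together with its query version, their Theorem~3. \citet{phuong} and \citet{bona} give other sufficient conditions for identifiability, and \citet{glr} realize the conditions of Rolnick and K\"ording when no layer is narrower than the input. Most recently, \citet{gm} give a rigorous polyhedral treatment and construct an open set of identifiable parameters in every architecture whose input and hidden widths are at least two, while \citet{ggm} study the symmetries of three-layer networks. All of these works concern a piecewise linear function. From them we take the idea of following connected pieces of boundary and ordering the pieces by which one bends. Our regularity condition is a smooth version of supertransversality \citep{masden}, and path products are used in the same setting by \citet{stock}.

In model extraction, gradient jumps are the basic measurement of \citet{milli} and \citet{carlini}. \citet{asselineau} extend such attacks to activations including SELU and GELU, again with direct access to the input. In representation learning, \citet{barin} use the fact that diffeomorphisms preserve discontinuities of a density to identify quantized latent factors. We use a similar persistence, but extract real-valued parameters from it. Our impossibility results use the deformation method of \citet{moser}.

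\section{Theoretical framework}
Fix a connected open set $\Omega\subseteq\R^n$ with $n\ge2$. A \emph{ReLU network} $\N$ on $\Omega$ has hidden layers of widths $n_1,\dots,n_d$, weights $w_{uv}$ between consecutive hidden layers, and output weights $a_v$. Each hidden neuron $v$ also has a $C^1$ function $g_v:\Omega\to\R$, called its \emph{drive}. The preactivations and output are
\begin{equation}\label{eq:net}
z_v=g_v+\sum_{u}w_{uv}\ReLU(z_u),\qquad f=\sum_{v\text{ in layer }d}a_v\ReLU(z_v),
\end{equation}
where the first sum runs over the preceding hidden layer and is empty in layer~1. A \emph{readout} is a $C^1$ function $\Psi:\Omega\times\R\to\R$ with $\partial_t\Psi(x,t)>0$. We observe
$$F(x)=\Psi(x,f(x)),$$
and know neither the architecture, the weights, the drives nor the readout.

The usual multi-layer perceptron, which we call \emph{ordinary}, has affine drives in layer~1 and constant drives (biases) elsewhere. Placing it behind an encoder $\varphi:\Omega\to\R^m$ gives first-layer drives $w_v\cdot\varphi+b_v$. The encoder need not be injective or preserve dimension.

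In Theorems~\ref{thm:structure} and~\ref{thm:boundary} we allow each $\ReLU$ in \eqref{eq:net} to be replaced by its own activation $\sigma_u=\ReLU+\alpha_u$ with $\alpha_u\in C^1(\R)$, and then speak simply of a \emph{network}. Up to a constant factor, this covers leaky ReLU and SELU.

\subsection{Isomorphisms of networks}
We mark objects belonging to a second network $\tN$ with a tilde. The weights of $\N$ and $\tN$ \emph{agree up to permutation and scaling} if there are a layer-preserving bijection $u\mapsto\tu$ and constants $\kappa_u>0$ such that
$$\tilde w_{\tu\tv}=\frac{\kappa_u}{\kappa_v}\,w_{uv},\qquad \tilde a_{\tv}=\kappa_va_v.$$
For a directed path $\pi$, let $w(\pi)$ be the product of its weights. We call the weights \emph{generic} if:
\begin{itemize}
\item[(G1)] No two neurons of a layer have both proportional weight vectors from the preceding hidden layer and proportional weight vectors to the next hidden layer. (In layers $1$ and $d$, only the vectors that exist are compared.)
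\item[(G2)] For each hidden neuron $u$, the products $w(\pi)$ over paths from $u$ to the output satisfy no nontrivial linear relation with coefficients in $\{0,\pm1,\pm2\}$.
\end{itemize}
Generic weights are nonzero. When $d\ge2$ and all $n_k\ge2$, the non-generic weights form a proper algebraic subset, which does not depend on the drives or the readout.

\subsection{Regions and boundaries}
Write $B_u=\{x\in\Omega:z_u(x)=0\}$, $B=\bigcup_uB_u$ and $I(p)=\{u:z_u(p)=0\}$. A \emph{sheet} of $u$ is a connected component of $B_u$. Given $p$, let $h_v$ be the preactivation of $v$ when the outputs of the neurons in $I(p)$ are frozen at their values at $p$. This function is $C^1$ near $p$. We call $\N$ \emph{regular} if, at every $p$, the differentials $dh_v(p)$ for $v\in I(p)$ are linearly independent. A ReLU network with $C^\infty$ drives and any weights is regular for almost every choice of biases (Lemma~\ref{lem:sard}).

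In a ReLU network, a path is \emph{active} at $x$ if all its interior neurons have positive preactivation at $x$. Let $c_{uv}(x)$ be the sum of $w(\pi)$ over active paths from $u$ to $v$. The \emph{gain} of $u$ is $\delta_u(x)=c_{u,\out}(x)$. We use two assumptions.

\textbf{Linear Regions Assumption.} We have $\delta_u(q)\ne0$ whenever $I(q)=\{u\}$. For regular ordinary networks this follows from the assumption of the same name in \citet{rk}, since a zero gain gives the same affine function on both sides of $B_u$.

\textbf{Intersection Assumption.} We have $d\ge2$ and all $n_k\ge2$, and one sheet $S_u$ can be chosen for each neuron so that $S_u\cap S_v\ne\emptyset$ for all $u,v$ in consecutive layers. For connected boundaries, the case that Rolnick and K\"ording treat, this is their intersection hypothesis. We show in \S\ref{subsec:assumptions} that a connectedness condition is necessary, in their theorem as well as ours.

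\subsection{Main result}
The order of the layers does not depend on the boundaries being flat.

\begin{thm}[Curved boundaries imply layer order]\label{thm:structure}
Let $\N$ be a regular network with nonzero weights that satisfies the Intersection Assumption. Let $\tN$ be a regular network on $\Omega$ with $B\subseteq\tilde B$. Then each $S_u$ lies in $\tilde B_{\tu}$ for exactly one neuron $\tu$, and $\tu$ is in an earlier layer than $\tv$ whenever $u$ is in an earlier layer than $v$. In particular $\tilde d\ge d$.
\end{thm}

Our main theorem says that the weights survive as well.

\begin{thm}[Distorted outputs imply network weights]\label{thm:weights}
Let $\N$ be a regular ReLU network with generic weights that satisfies the Linear Regions and Intersection Assumptions. Let $\tN$ be any regular ReLU network on $\Omega$ with $\tilde d\le d$, and suppose that for some readouts $\Psi,\tilde\Psi$,
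$$\Psi(x,f(x))=\tilde\Psi(x,\tilde f(x))\qquad\text{for all }x\in\Omega.$$
Then $\tilde d=d$ and $\tilde n_k\ge n_k$ for every $k$. If all widths are equal, the weights of $\N$ and $\tN$ agree up to permutation and scaling.
\end{thm}

In particular, two networks that satisfy the hypotheses on $\N$ and produce the same $F$ have the same architecture and weights: apply the theorem in both directions.

Theorem~\ref{thm:weights} uses the values of $F$. The next theorem uses only the boundary, in unknown coordinates. A \emph{4-cycle} is a cycle of four hidden neurons in the undirected connection graph.

\begin{thm}[Weights are diffeomorphism invariants of the boundary]\label{thm:boundary}
Let $\N$ be a regular network with generic weights that satisfies the Intersection Assumption, and suppose that the chosen sheets of each 4-cycle have a common point. Let $\tN$ be a regular network on $\tilde\Omega$ with $\tilde d\le d$, and let $\Phi:\Omega\to\tilde\Omega$ be a $C^1$ diffeomorphism with $\Phi(B)\subseteq\tilde B$. Then $\tilde d=d$, and there are a layer-preserving injection $u\mapsto\tu$, constants $\kappa_u>0$ and signs $\eps_u$ with
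\begin{equation}\label{eq:signed}
\tilde w_{\tu\tv}=\eps_v\,\frac{\kappa_u}{\kappa_v}\,w_{uv}
\end{equation}
for all $u,v$ in consecutive hidden layers. If both are ReLU networks of the same widths, then $\eps_v=1$ in layers $2,\dots,d-1$.
\end{thm}

The signs in layer $d$ cannot be determined, since negating a preactivation there leaves $B$ unchanged. We now turn to the biases and the first layer.

\begin{thm}[Analytic distortions do not hide the biases]\label{thm:analytic}
In Theorem~\ref{thm:weights}, let the widths be equal, and let both networks have real-analytic drives in layer~$1$ and constant drives elsewhere. Suppose that $\sum_{u\in T}w_{uv}g_u$ is non-constant for every nonempty subset $T$ of layer~$1$ and every $v$ in layer~$2$. Let $\Psi=\psi(t+r(x))$ and $\tilde\Psi=\tilde\psi(t+\tilde r(x))$, with $\psi,\tilde\psi,r,\tilde r$ real-analytic. Assume that either
\begin{itemize}
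\item[(i)] $\psi=\tilde\psi$, or
\item[(ii)] $F$ is non-constant on a connected subset of $S_u\cap S_v$, for some $u$ in layer~$1$ and $v$ in layer~$2$.
\end{itemize}
Then there are a permutation and scaling that match the weights, and a constant $c>0$, such that $\tilde g_{\tu}=c\,g_u/\kappa_u$ for every hidden neuron $u$. In case (i), $c=1$.
\end{thm}

The condition on the sums holds for almost all weights, and the factor $c$ only reflects a rescaling of the argument of $\psi$. With affine drives and $\psi$ the identity, we obtain the recovery of all weights and biases of an undistorted network.

\begin{thm}[What cannot be recovered]\label{thm:limits}
Let $\N$ be a regular ReLU network with $C^\infty$ drives, and let $\Omega_0$ be open with compact closure in $\Omega$.
\begin{itemize}
\item[(a)] If $\tN$ has the same weights, and $C^\infty$ drives sufficiently close to those of $\N$ in the local $C^1$ topology, then $f=\tilde f\circ\Phi+r$ on $\Omega_0$ for a $C^\infty$ diffeomorphism $\Phi$ of $\Omega$ and a $C^\infty$ function $r$.
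\item[(b)] Let $d=2$ and $n\le3$, and let the weights be nonzero. If $\tN$ has the same drives and sufficiently close weights, then $B\cap\Omega_0=\Phi^{-1}(\tilde B)\cap\Omega_0$ for a $C^\infty$ diffeomorphism $\Phi$ of $\Omega$.
\end{itemize}
\end{thm}

By (a), smooth distortions can absorb every small change to the biases and first-layer weights of an ordinary network. Locally, then, Theorem~\ref{thm:weights} recovers exactly the parameters that can be recovered. By (b), Theorem~\ref{thm:boundary} fails if only three boundaries are required to meet. All proofs are in the appendices.

\section{Algorithm}\label{sec:alg}
The reconstruction behind Theorem~\ref{thm:weights} is explicit. Suppose that the sheets $S_u$ have been traced and sorted into layers by their bending. Declare one side of each sheet positive, arbitrarily. A \emph{simple crossing} is a point on exactly two boundaries.

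\subsection{Gains along a sheet}
Choose $q_u\in S_u$ on no other boundary. Set $D_u=1$ there if the kink of $F$ is convex, and $D_u=-1$ if it is concave. Now move along $S_u$, meeting other boundaries only at finitely many simple crossings. At each crossing, $\nabla F$ has four one-sided limits. These give the jumps $\Delta_{\rm before}$ and $\Delta_{\rm after}$ across $S_u$. If $\Delta_{\rm after}=\rho\,\Delta_{\rm before}$ for a scalar $\rho$, multiply $D_u$ by $\rho$. Otherwise $S_u$ bends, and we leave $D_u$ unchanged. We call this procedure \texttt{TransportGain}.

\subsection{From gains to weights}
When $v$ switches on, the gain of a neuron $u$ in the preceding layer changes by $w_{uv}\delta_v$. Dividing by the gain of $v$ isolates the weight.

\begin{algorithm}[H]
\caption{Weights from gradient jumps}\label{alg}
\begin{algorithmic}
\STATE $\hat a_v\gets D_v$ for each $v$ in layer $d$
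\FOR{$u,v$ in consecutive layers}
\STATE Run \texttt{TransportGain} on $S_u$ and $S_v$ through a simple crossing in $S_u\cap S_v$
\STATE Let $D_u^\pm$ be the values of $D_u$ on the positive and negative sides of $S_v$
\STATE $\hat w_{uv}\gets(D_u^+-D_u^-)/D_v$
\ENDFOR
\FOR{$v$ in layers $2,\dots,d$}
\STATE Pick $u$ in the preceding layer, and take $D_u^+$ from its crossing with $v$
\STATE Write $D_u^+=\sum_\pi e_\pi\hat w(\pi)$ over paths from $u$ to the output, with $e_\pi\in\{0,\pm1\}$
\STATE If $e_\pi=0$ for every path through $v$, negate all weights $\hat w$ into $v$
\ENDFOR
\STATE \textbf{return} $\hat w,\hat a$
\end{algorithmic}
\end{algorithm}

\section{Discussion}
\subsection{Correctness and sample complexity}
The algorithm assumes traced sheets and exact derivatives. Finitely many noisy values of $F$ also suffice, given a compact class of candidates. Call a class $\mathcal C$ of regular ReLU networks with readouts \emph{compact} if every sequence in it has a subsequence of constant architecture whose weights, drives and readouts converge locally uniformly to those of a member of $\mathcal C$.

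\begin{thm}[Correctness]\label{thm:correct}
Let $\N$ satisfy the hypotheses of Theorem~\ref{thm:weights}, and let $\Psi$ be a readout.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} returns the weights of $\N$ up to scaling.
\item[(b)] Let $(\N,\Psi)$ lie in a compact class $\mathcal C$, and let $x_1,x_2,\dots$ be dense in $\Omega$. Observe $F(x_1),\dots,F(x_m)$ with arbitrary errors of size at most $\tau$. Among members of $\mathcal C$ that fit the observations within $\tau$, choose one with fewest layers, and then with fewest neurons. For each $\eta>0$, if $m$ is large enough and $\tau$ small enough, the chosen network has the architecture of $\N$, and its weights are within $\eta$ of a permuted and rescaled copy of those of $\N$.
\end{itemize}
\end{thm}

We do not claim a polynomial bound on queries or time. The sign step of the algorithm is an exhaustive search, and part (b) gives no rate.

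\subsection{Assumptions}\label{subsec:assumptions}
The assumptions are needed only on $\Omega$, which may be a small part of input space. They hold for sets of ordinary networks of positive measure at every depth.

\begin{prop}\label{prop:examples}
Consider an ordinary network with $d\ge2$, $n_d\ge3$, generic weights and an invertible first-layer affine map. Suppose that for each $k<d$, the outgoing weight vectors of layer $k$ positively span $\R^{n_{k+1}}$ after any two are deleted. Let $\Omega$ be the set of inputs at which every layer has an active neuron. For almost all biases, the network satisfies the hypotheses on $\N$ in Theorems~\ref{thm:weights} and~\ref{thm:boundary}.
\end{prop}

The spanning condition is open. It can be met when $n_k\ge6n_{k+1}$ by taking three copies of each signed coordinate vector.

\citet[\S5.2]{rk} set disconnected boundaries aside as a simplification. They are in fact an obstruction, even without distortion.

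\begin{prop}\label{prop:connected}
There is a nonempty open set of ordinary networks on $\R^2$ with hidden widths $8$ and $3$, almost all of which have the following properties. The network is regular, has generic weights and satisfies the Linear Regions Assumption, and $B_u\cap B_v\ne\emptyset$ for all $u,v$ in consecutive layers. Yet another such network has the same boundary $B$, with weights that differ by more than permutation, scaling and signs. Some such pairs even compute the same function.
\end{prop}

\subsection{Other architectures}
The drives include smooth skip connections from the input to any layer. For several outputs with separate readouts, Theorem~\ref{thm:weights} applies to each coordinate. If an unknown $C^1$ decoder mixes the outputs, Theorem~\ref{thm:boundary} applies provided the observed function is non-differentiable on a dense subset of $B$. We do not treat pooling, weight sharing, or skip connections between hidden layers.

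\section{A worked example}
Let $(z_1,z_2)$ be any $C^1$ diffeomorphism of the plane, write $y_i=\ReLU(z_i)$, and set
$$z_3=2-y_1-y_2,\qquad z_4=y_1+3y_2-1,\qquad f=y_3+5y_4.$$
The hypotheses of Theorem~\ref{thm:weights} hold. Moving along $B_1$, we cross $B_4$ and then $B_3$, and the gain $\delta_1$ takes the values $-1,4,5$. Along $B_2$, the gain $\delta_2$ takes the values $-1,14,15$. Whatever the diffeomorphism and readout, the measured ratios are $-4,\ 5/4$ and $-14,\ 15/14$. Starting where the gains equal $-1$, the algorithm returns $\hat w_{13}=\hat w_{23}=-1$, $\hat w_{14}=5$, $\hat w_{24}=15$ and $\hat a_3=\hat a_4=1$. These are the true weights with neuron~4 rescaled by~5.

\section{Conclusion}
We have shown that the weights of a deep ReLU network are recorded in first-order data at the crossings of its boundaries, where smooth distortions cannot erase them. Biases behave differently: they survive the analytic distortions of Theorem~\ref{thm:analytic}, but not smooth ones. Warping the input or smoothly perturbing the output therefore gives no information-theoretic protection to weights that satisfy our assumptions. It remains open whether they can be recovered with polynomially many queries.

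\appendix

\section{Local structure of regular networks}

\begin{lem}\label{lem:sard}
Fix the weights and $C^\infty$ drives $g_v$ of a ReLU network. For almost every vector $b$, the network with drives $g_v+b_v$ is regular.
\end{lem}
\begin{proof}
Fix disjoint sets of neurons $I\ne\emptyset$ and $A$. Replace $\ReLU$ by the identity on $A$ and by zero elsewhere. The resulting preactivations on $I$ have the form $b_I+H(x)$, where $H:\Omega\to\R^I$ is $C^\infty$ and involves only the biases in $A$. If $I=I(p)$ and $A$ is the active set at $p$, these are the functions $h_v$ near $p$. A failure of regularity at $p$ thus makes $-b_I$ a critical value of $H$. The set of $b$ with this property is $\sigma$-compact, and it is null by the theorems of Sard and Fubini. There are finitely many pairs $(I,A)$.
\end{proof}

Now let $\N$ be regular, with general activations. Fix $p$ and put $I=I(p)$. Neurons outside $I$ keep their signs near $p$, so there
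\begin{equation}\label{eq:local}
z_v(x)=G_v\bigl(x,(\sigma_u(z_u(x)))_{u\in I}\bigr),\qquad h_v(x)=G_v\bigl(x,(\sigma_u(0))_{u\in I}\bigr),
\end{equation}
where $G_v$ is $C^1$ and involves only those $u$ earlier than $v$. We include the output by writing $z_\out=f$.

\begin{lem}\label{lem:chart}
For some linear map $\ell:\R^n\to\R^{n-|I|}$, the map $x\mapsto(z_I(x),\ell(x))$ is a homeomorphism from a neighborhood of $p$ onto an open box. For each $m$, the set $\{x:|I(x)|=m\}$ is a $C^1$ submanifold of codimension $m$, possibly empty.
\end{lem}
\begin{proof}
Choose $\ell$ so that $(dh_I(p),\ell)$ is invertible. By the implicit function theorem, for $(\zeta,y)$ near $(0,\ell(p))$ the equations $G_I(x,(\sigma_u(\zeta_u))_{u\in I})=\zeta$ and $\ell(x)=y$ have a unique solution $x$ near $p$, continuous in $(\zeta,y)$. By induction over layers, the first equation is equivalent to $z_I(x)=\zeta$. This gives the chart. Taking $\zeta=0$ shows that near $p$ the set $\{x:|I(x)|=|I|\}$ equals $\{h_I=0\}$.
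\end{proof}

Thus each $B_u$ is a topological $(n-1)$-manifold across which $z_u$ changes sign, and points with $I(q)=\{u\}$ are dense in it.

For $s\in\{\pm1\}^I$, force the ReLU of each $u\in I$ to be the identity if $s_u=1$ and zero if $s_u=-1$. The forced network is $C^1$ near $p$. Let $Z^s_v$ be the differential at $p$ of its preactivation at $v$. Let $C^s_{uv}$ be the sum, over paths $\pi$ from $u$ to $v$, of $w(\pi)$ times the slopes at $p$ of the forced activations of the interior neurons. Then $C^s_{uv}=0$ unless $u$ is earlier than $v$, and $C^s_{uv}=w_{uv}$ for consecutive layers. In a ReLU network, $C^s_{uv}=c_{uv}(x)$ for $x$ near $p$ with signs $s$ on $I$. Define the cone
$$K^s=\{\xi\in\R^n:s_vZ^s_v(\xi)\ge0\text{ for all }v\in I\}.$$

\begin{lem}\label{lem:linear}
\begin{itemize}
\item[(a)] $Z^s_v$ depends only on the $s_u$ with $u$ earlier than $v$, and $Z^s_v-dh_v(p)$ is a linear combination of the $dh_u(p)$ for these $u\in I$. In particular, the $Z_v^s$ with $v\in I$ are linearly independent.
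\item[(b)] For $\xi\in K^s$, the one-sided derivative of $z_v$ at $p$ in direction $\xi$ is $Z^s_v(\xi)$.
\item[(c)] If $s$ and $s'$ differ only at $u$, then $Z^s_v-Z^{s'}_v=s_uC^s_{uv}Z^s_u$.
\end{itemize}
\end{lem}
\begin{proof}
The chain rule applied to \eqref{eq:local} gives
$$Z^s_v=dh_v(p)+\sum_{u\in I}\partial_uG_v\cdot\bigl(\alpha_u'(0)Z^s_u+\mathbf 1_{s_u=1}Z^s_u\bigr),$$
which yields (a) by induction over layers. The one-sided derivatives $Z_v$ obey the same recursion with last term $\ReLU(Z_u)$, and induction yields (b). Switching $u$ on adds $Z^s_u$ to the differential of its output. This increment propagates linearly along the paths from $u$, which gives (c).
\end{proof}

By (a) and (c), each $K^s$ has nonempty interior, and two cones whose signs differ only at $u$ share a facet that spans $\ker Z^s_u$.

\section{Proof of Theorem~\ref{thm:structure}}
Throughout this section, $\N$ and $\tN$ are regular and $B\subseteq\tilde B$. We use two standard facts. By invariance of domain, an $(n-1)$-manifold contained in another is open in it. Also, a countable union of compact sets of dimension at most $m-2$ cannot disconnect a connected $m$-manifold \citep[Chapters III and IV]{hw}.

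\begin{lem}\label{lem:track}
For each sheet $S$ of a neuron $u$ of $\N$, there is a unique neuron $\tu$ with $S\subseteq\tilde B_{\tu}$. There is also a sign $\eps$ such that $\sign\tilde z_{\tu}=\eps\sign z_u$ near every point of $S$.
\end{lem}
\begin{proof}
Two boundaries of $\tN$ meet in dimension at most $n-2$, so a nonempty open part of $S$ lies in at most one of them. Let $E$ be the closed set on which $|I|\ge3$ or $|\tilde I|\ge3$. It is a finite union of submanifolds of dimension at most $n-3$, so $S\setminus E$ is connected and dense in $S$. For the first assertion it therefore suffices to show that, near each $p\in S\setminus E$, the set $S$ lies in a single boundary of $\tN$.

This is clear if $|\tilde I(p)|=1$, so let $\tilde I(p)=\{y_1,y_2\}$. We claim that any $C^1$ hypersurface $\Sigma\subseteq\tilde B$ through $p$ lies near $p$ in one $\tilde B_{y_i}$. Points $q\in\Sigma$ on exactly one $\tilde B_{y_i}$ are dense near $p$, and at such a point $T_q\Sigma=\ker d\tilde z_{y_i}(q)$. As $q\to p$, these differentials accumulate only at the functionals $\tilde Z^t_{y_i}$. By Lemma~\ref{lem:linear}(a), no $\tilde Z^t_{y_1}$ is parallel to any $\tilde Z^{t'}_{y_2}$. Since $T_q\Sigma$ is continuous, only one index $i$ occurs near $p$. The claim follows by density.

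If $I(p)=\{u\}$, apply the claim to $B_u$. Otherwise $I(p)=\{u_1,u_2\}$, with $u_1$ no later than $u_2$. Then $B_{u_1}=\{h_{u_1}=0\}$ is $C^1$ near $p$, so it lies locally in, say, $\tilde B_{y_1}$. By invariance of domain the two coincide near $p$. Hence $B_{u_2}\setminus B_{u_1}$ lies locally in $\tilde B_{y_2}$, and by density so does $B_{u_2}$. This proves the first assertion.

By invariance of domain again, $B_u$ and $\tilde B_{\tu}$ coincide near each point of $S$. Both $z_u$ and $\tilde z_{\tu}$ change sign across this set, so their signs agree up to a factor $\pm1$. The factor is locally constant along $S$, hence constant.
\end{proof}

Fix $p$. For $v\in I(p)$, let $\tv$ and $\eps_v$ be given by Lemma~\ref{lem:track} for the sheet of $v$ through $p$. The map $v\mapsto\tv$ is injective on $I(p)$, because distinct boundaries of $\N$ do not coincide near $p$. For $t\in\{\pm1\}^{\tilde I(p)}$, define $s=s(t)$ by $s_v=\eps_vt_{\tv}$.

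\begin{lem}\label{lem:tangent}
For each $v\in I(p)$ there is a nonzero number $\mu_v=\mu_v(p)$, of sign $\eps_v$, such that $\tilde Z^t_{\tv}=\mu_vZ^{s(t)}_v$ for all $t$. Moreover, for $u,v\in I(p)$,
\begin{equation}\label{eq:tangent}
|\mu_u|\,\tilde C^t_{\tu\tv}=\mu_v\,C^{s(t)}_{uv}.
\end{equation}
\end{lem}
\begin{proof}
Let $\xi$ be interior to $\tilde K^t$. For small $\tau>0$, the point $p+\tau\xi$ has signs $t$ in $\tN$, and so has signs $s=s(t)$ in $\N$. Along this ray $\N$ agrees with its forced version, so $\xi\in K^s$. Thus $\tilde K^t\subseteq K^s$.

Let $t'$ differ from $t$ at a single neuron, and put $s'=s(t')$. Suppose first that this neuron is $\tv$. Then $Z^s_v=Z^{s'}_v$, and the common facet of $\tilde K^t$ and $\tilde K^{t'}$ lies in $K^s\cap K^{s'}\subseteq\ker Z^s_v$. The facet spans $\ker\tilde Z^t_{\tv}$, so $\tilde Z^t_{\tv}=\mu^t_vZ^s_v$ for some $\mu^t_v\ne0$. The inclusion of cones shows that $\mu_v^t$ has sign $\eps_v$. Neither functional changes from $t$ to $t'$, so $\mu_v^t=\mu_v^{t'}$.

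Suppose instead that the neuron is not $\tv$. On the common facet, $\tilde Z^t_{\tv}=\tilde Z^{t'}_{\tv}$ and $Z^s_v=Z^{s'}_v$ by Lemma~\ref{lem:linear}(b), and $\tilde Z^t_{\tv}$ is not identically zero. So again $\mu_v^t=\mu_v^{t'}$. Hence $\mu_v^t$ does not depend on $t$.

Finally, let $t'$ differ from $t$ at $\tu$. Lemma~\ref{lem:linear}(c), applied in both networks, gives $t_{\tu}\tilde C^t_{\tu\tv}\mu_uZ^s_u=\mu_vs_uC^s_{uv}Z^s_u$. Since $t_{\tu}\mu_u=s_u|\mu_u|$, this is \eqref{eq:tangent}.
\end{proof}

From now on, $\tu$ and $\eps_u$ refer to the chosen sheet $S_u$. For $u,v$ in consecutive layers, apply \eqref{eq:tangent} at $p\in S_u\cap S_v$. The right side is $\mu_vw_{uv}\ne0$, so $\tu$ is earlier than $\tv$. Transitivity proves Theorem~\ref{thm:structure}. \qed

\medskip
Every neuron of $\N$ lies on a chain through all $d$ layers. So if $\tilde d\le d$, then $\tilde d=d$ and $u\mapsto\tu$ preserves layers. In that case \eqref{eq:tangent} reads
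\begin{equation}\label{eq:edge}
\tilde w_{\tu\tv}=\frac{\mu_v(p)}{|\mu_u(p)|}\,w_{uv}\qquad(p\in S_u\cap S_v).
\end{equation}
The factors $\mu_u(p)$ vary along the sheets. The next two proofs replace them by constants.

\section{Proof of Theorem~\ref{thm:weights}}
Put $\lambda(x)=\partial_t\Psi(x,f(x))>0$, and define $\tilde\lambda$ likewise. On the cone $K^s$ at $p$, the one-sided derivative of $F$ is $d_x\Psi+\lambda Z^s_\out$. If $I(q)=\{u\}$, the two functionals at $q$ differ by $\lambda\delta_u(q)\,dz_u\ne0$, so $F$ is not differentiable at $q$. Since $F$ is $C^1$ off the closed set $\tilde B$, and such points $q$ are dense in $B$, we have $B\subseteq\tilde B$. Hence $\tilde d=d$ and \eqref{eq:edge} holds.

\textbf{Gains agree up to a constant on each sheet.} Let $p\in S_u$. For every $t$ we have
$$d_x\Psi+\lambda Z^{s(t)}_\out=d_x\tilde\Psi+\tilde\lambda\tilde Z^t_\out$$
on $\tilde K^t$, and hence on $\R^n$. Subtract the identities for two sign vectors that differ only at $\tu$. Lemmas~\ref{lem:linear}(c) and~\ref{lem:tangent} give $\lambda C^{s(t)}_{u,\out}=\tilde\lambda|\mu_u|\tilde C^t_{\tu,\out}$. In other words, for all $x\notin\tilde B$ near $p$,
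\begin{equation}\label{eq:gain}
\tilde\delta_{\tu}(x)=\kappa_u(p)\,\delta_u(x),\qquad\kappa_u(p)=\frac{\lambda(p)}{\tilde\lambda(p)\,|\mu_u(p)|}>0.
\end{equation}
Here $\delta_u(x)\ne0$. Indeed, setting the coordinate $z_u$ of $x$ to zero in the chart of Lemma~\ref{lem:chart} gives a point $q$ with $I(q)=\{u\}$ and the same gain. If $p'\in S_u$ is close to $p$, some $x$ satisfies \eqref{eq:gain} for both points, so $\kappa_u(p')=\kappa_u(p)$. Since $S_u$ is connected, $\kappa_u$ is constant.

\textbf{Weights up to sign.} At $p\in S_u\cap S_v$ the readouts cancel, leaving $|\mu_v|/|\mu_u|=\kappa_u/\kappa_v$. Thus \eqref{eq:edge} becomes \eqref{eq:signed}. In layer $d$, \eqref{eq:gain} says that $\tilde a_{\tv}=\kappa_va_v$. If two neurons of a layer had the same image, \eqref{eq:signed} would make both their incoming and their outgoing hidden weights proportional, contrary to (G1). So $u\mapsto\tu$ is injective, and $\tilde n_k\ge n_k$.

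\textbf{Signs.} Let the widths be equal, so that $u\mapsto\tu$ is a bijection. For a path $\pi$ from $u$ to the output, let $\eps(\pi)$ be the product of the signs $\eps_v$ of its interior neurons. The factors in \eqref{eq:signed} telescope to give $\tilde w(\tilde\pi)=\kappa_u\eps(\pi)w(\pi)$. For $x\notin\tilde B$ near a point of $S_u$, equation \eqref{eq:gain} becomes
$$\sum_{\tilde\pi\text{ active in }\tN}\eps(\pi)\,w(\pi)=\sum_{\pi\text{ active in }\N}w(\pi).$$
By (G2), $\eps(\pi)=1$ for every path from $u$ that is active in $\N$ at $x$.

Let $v$ lie in a layer $k\ge2$, and take $u$ in layer $k-1$. Choose $x\notin\tilde B$ near a point of $S_u\cap S_v$ with $z_v(x)>0$. Since $\delta_v(x)\ne0$, some path $\pi$ from $v$ to the output is active, and $\eps(\pi)=1$. Prefixing the edge from $u$ to $v$ gives an active path from $u$, so $\eps_v\eps(\pi)=1$. Hence $\eps_v=1$. \qed

\section{Proof of Theorem~\ref{thm:boundary}}
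Composing the drives of $\tN$ with $\Phi$ preserves its weights and regularity. We may therefore assume $B\subseteq\tilde B$, so that $\tilde d=d$ and \eqref{eq:edge} holds. Put $\ell_{uv}=\log|\tilde w_{\tu\tv}/w_{uv}|$. At a common point $p$ of the sheets of a 4-cycle, each of its edges satisfies $\ell_{uv}=\log|\mu_v(p)|-\log|\mu_u(p)|$. So $\ell$ sums to zero around every 4-cycle, where edges traversed backward count negatively.

Choose a neuron $j_k$ in each layer $k$, and set $m(j_1)=0$. For $v$ in layer $k\ge2$, set $m(v)=m(j_{k-1})+\ell_{j_{k-1}v}$. For $u$ in layer~1, set $m(u)=m(j_2)-\ell_{uj_2}$. The defect $e_{uv}=\ell_{uv}-m(v)+m(u)$ also sums to zero around 4-cycles, and it vanishes on all edges leaving a neuron $j_k$. Let $u\ne j_k$ lie in layer $k<d$. Then $e_{uj_{k+1}}=0$, by definition if $k=1$ and by the cycle $(j_{k-1},u,j_{k+1},j_k)$ otherwise. The cycle $(u,v,j_k,j_{k+1})$ now gives $e_{uv}=0$ for the remaining $v$. Thus \eqref{eq:signed} holds with $\kappa_u=e^{-m(u)}$, and (G1) gives injectivity as before.

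Now let both be ReLU networks of the same widths, and let $v$ lie in layer $k$ with $1<k<d$. Take a 4-cycle $(u,v,y,v')$ with $u$ in layer $k-1$ and $y$ in layer $k+1$, and let $p$ be a common point of its sheets. Equations \eqref{eq:signed} and \eqref{eq:edge} give $\mu_y/|\mu_u|=\eps_y\kappa_u/\kappa_y$ at $p$. For $x\notin\tilde B$ near $p$, equation \eqref{eq:tangent} for the pair $u,y$ then reduces to
$$\sum_{j:\ \tilde z_{\tilde\jmath}(x)>0}\eps_j\,w_{uj}w_{jy}=\sum_{j:\ z_j(x)>0}w_{uj}w_{jy},$$
where $j$ ranges over layer $k$. Multiply by $w(\pi)$ for a fixed path $\pi$ from $y$ to the output, and choose $x$ with $z_v(x)>0$. Then (G2) forces $\eps_v=1$. \qed

\section{Proof of Theorem~\ref{thm:analytic}}
Using the proof of Theorem~\ref{thm:weights}, relabel and rescale $\tN$ so that $\tu=u$ and $\kappa_u=1$. The weights are then equal, and $\eps_v=1$ outside layer~1. Put $G=f+r$ and $\tilde G=\tilde f+\tilde r$. Then $\tilde G=\theta\circ G$, where $\theta=\tilde\psi^{-1}\circ\psi$ is analytic with $\theta'>0$ on an open interval containing $G(\Omega)$.

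In case (i), $\theta$ is the identity. In case (ii) we show that it is affine. Take $u,v$ as in (ii). By \eqref{eq:gain}, $\theta'(G)=\lambda/\tilde\lambda=|\mu_u|$ on $S_u$. Since $u$ is in layer~1, $S_u$ is an analytic hypersurface on which $d\tilde g_u=\mu_u\,dg_u$. Hence $\theta'(G)$ is differentiable along $S_u$. But $G|_{S_u}$ is not differentiable at any $p\in S_u\cap S_v$: its one-sided derivatives on adjacent cones differ by $C^s_{v,\out}Z^s_v$, which is not identically zero on $\ker dg_u(p)$. So $\theta'$ has no differentiable local inverse at $G(p)$, which means $\theta''(G(p))=0$. By (ii) these values $G(p)$ fill an interval, and so $\theta''=0$. In both cases $\tilde G=cG+c_0$ with $c>0$, and $c=1$ in case (i).

For any neuron $v$, choose $q\in S_v$ with $I(q)=\tilde I(q)=\{v\}$, and put $\delta=\delta_v(q)=\tilde\delta_v(q)\ne0$. Near $q$, the functions $z_v$, $\tilde z_v$, $G-\delta\ReLU(z_v)$ and $\tilde G-\delta\ReLU(\tilde z_v)$ are analytic. Since $\ReLU(-t)=\ReLU(t)-t$, the function $\ReLU(\eps_v\tilde z_v)-c\ReLU(z_v)$ is analytic near $q$. It vanishes where $z_v<0$, and hence on a neighborhood of $q$. Therefore $\eps_v\tilde z_v=cz_v$ on a nonempty open set.

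In layer~1, the identity theorem gives $\tilde g_u=\eps_ucg_u$ on $\Omega$. Let $T$ be the set of first-layer neurons with $\eps_u=-1$. For $v$ in layer~2,
$$\tilde z_v-cz_v=\tilde g_v-cg_v-c\sum_{u\in T}w_{uv}g_u.$$
The left side vanishes on an open set, so the sum is constant there and hence on $\Omega$. Thus $T=\emptyset$. Finally, if $\tilde z=cz$ throughout one layer, then in the next layer $\tilde z_v-cz_v$ is the constant $\tilde g_v-cg_v$, which must be zero. Induction completes the proof. \qed

\section{Proof of Theorem~\ref{thm:limits}}
Interpolate the drives and weights linearly, giving networks $\N^t$ for $t\in[0,1]$. Let $K\subset\Omega$ be a compact neighborhood of $\overline{\Omega_0}$. Cover $K$ by finitely many balls $U_i$, centered at points $p_i$ and with closures in $\Omega$, and put $I_i=I(p_i)$. Choose the balls so small that on $\overline{U_i}$ no neuron outside $I_i$ vanishes and the $dh_v$ with $v\in I_i$ are independent. For $\tN$ close to $\N$, both properties persist for all $\N^t$. On $U_i$ we then have, for every $v$ including the output,
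\begin{equation}\label{eq:relulocal}
z^t_v=h^t_v+\sum_{u\in I_i}c^t_{uv}\ReLU(z^t_u).
\end{equation}
Here $h_v^t$ is smooth in $(t,x)$, and $c^t_{uv}$ sums the weights in $\N^t$ of the paths that are active in $\N$ at $p_i$.

In case (a), $c^t_{uv}$ does not depend on $t$, and we put $\rho^t_v=1$. In case (b), $|I_i|\le3$, so the bipartite connection graph on $I_i$ is a forest. Starting with $\rho^t=1$ at a root of each tree, we can solve $\rho^t_vw^t_{uv}=\rho^t_uw_{uv}$ along all its edges. The solutions are smooth in $t$ and $C^1$-close to~$1$. In both cases, \eqref{eq:relulocal} shows that $(\rho^t_vz^t_v)_{v\in I_i}$ is a fixed piecewise linear function of $H_i=(\rho^t_vh^t_v)_{v\in I_i}$.

Let $X_i=-(d_xH_i)^+\partial_tH_i$, where $+$ denotes the pseudoinverse, with $X_i=0$ if $I_i$ is empty. This time-dependent vector field is smooth and uniformly small, and $(\partial_t+X_i)H_i=0$. Therefore
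\begin{equation}\label{eq:transport}
(\partial_t+X_i)(\rho^t_vz^t_v)=0\quad\text{on }U_i\setminus B^t,\text{ for }v\in I_i.
\end{equation}
Choose smooth $\chi_i\ge0$, compactly supported in $U_i$, with $\sum_i\chi_i=1$ on $K$. Let $\Phi_t$ be the flow of $X=\sum_i\chi_iX_i$, and put $\Phi=\Phi_1$. Each $\Phi_t$ is a diffeomorphism of $\Omega$, and $\Phi_t(\Omega_0)\subseteq K$ because $X$ is small. Each $B^t\cap K$ lies in finitely many smooth hypersurfaces and is null. By Fubini's theorem, for almost every $x\in\Omega_0$ we have $\Phi_t(x)\notin B^t$ for almost every $t$.

(a) By \eqref{eq:relulocal} and \eqref{eq:transport}, $(\partial_t+X_i)f^t$ agrees off $B^t$ with the smooth function $\gamma_i=(\partial_t+X_i)h^t_\out$. Put $\gamma=\sum_i\chi_i\gamma_i$. The function $t\mapsto f^t(\Phi_t(x))$ is Lipschitz, so
$$\tilde f(\Phi(x))-f(x)=\int_0^1\gamma(t,\Phi_t(x))\,dt$$
for almost every $x\in\Omega_0$, and by continuity for all. The right side is smooth in $x$.

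(b) We have $|(\partial_t+X_i)z^t_v|\le C|z^t_v|$ on $U_i\setminus B^t$ for some constant $C$. For $v\in I_i$ this follows from \eqref{eq:transport}, and for other $v$ it holds because $|z^t_v|$ is bounded below. The same bound holds for $X$ on $K\setminus B^t$. Gr\"onwall's inequality gives $e^{-C}|z_v(x)|\le|\tilde z_v(\Phi(x))|\le e^C|z_v(x)|$ for almost every $x\in\Omega_0$, and by continuity for all. So the zero sets correspond. \qed

\section{Proof of Theorem~\ref{thm:correct}}
(a) The required crossings and routes exist by Lemma~\ref{lem:chart}, since deleting the points with $|I|\ge3$ leaves each sheet connected. Let $\eps_u=1$ if the side of $S_u$ declared positive is the active side, and $\eps_u=-1$ otherwise. The jump across $S_u$ is $\eps_u\lambda\delta_u\nabla z_u$, and $\lambda$ is continuous.

Consider a simple crossing $p$ with $B_y$. By Lemma~\ref{lem:linear}, $\nabla z_u$ changes by $\pm c_{yu}(p)\nabla z_y$. If $c_{yu}(p)\ne0$, the two jumps are not parallel, and $\delta_u$ is unchanged because $y$ is earlier than $u$. If $c_{yu}(p)=0$, the ratio of the jumps is the ratio of the gains. Hence $D_u=\kappa_u\delta_u$ throughout, with $\kappa_u=1/|\delta_u(q_u)|$.

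It follows that $\hat a_v=\kappa_va_v$, and that $\hat w_{uv}=\eps_v\kappa_uw_{uv}/\kappa_v$ after the first loop. Therefore $D_u^+=\sum_{\pi\text{ active}}\pm\hat w(\pi)$, and (G2) makes this representation unique. Since $\delta_v\ne0$, it contains a path through $v$ exactly when $v$ is active on the positive side, that is, when $\eps_v=1$. So the second loop removes the signs.

(b) Suppose that the conclusion fails along a sequence with $m\to\infty$ and $\tau\to0$. Pass to a subsequence on which the chosen models converge in $\mathcal C$. The limit reproduces $F$ at every $x_j$, and hence on $\Omega$. The true model always fits the observations, so the limit has at most $d$ layers, and if it has exactly $d$ it has no more neurons than $\N$. By Theorem~\ref{thm:weights}, it has the architecture of $\N$ and the same weights up to permutation and scaling. This is a contradiction. \qed

\section{Proofs of Propositions~\ref{prop:examples} and~\ref{prop:connected}}
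\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Regularity follows from Lemma~\ref{lem:sard}. On $\Omega$ every neuron has an active path to the output, so (G2) gives the Linear Regions Assumption.

Let $T_k(z)=b+W\ReLU(z)$ map the preactivations of layer $k$ to those of layer $k+1$. For a set $D$ of at most two neurons in layer $k$, the map $T_k$ has a continuous right inverse $R_D$ whose values are zero on $D$ and positive off $D$. To construct it, express each signed coordinate vector as a nonnegative combination of the weight vectors outside $D$, extend piecewise linearly, and add a strictly positive linear dependence among those vectors.

Let $L_{k,D}$ be the set of preactivation vectors of layer $k$ that vanish on $D$ and give each of the layers $k,\dots,d$ an active neuron. The set $L_{d,D}$ is nonempty and path-connected, since $n_d\ge3$. For $k<d$, each $z\in L_{k,D}$ is joined within $L_{k,D}$ to $R_D(T_kz)$ by the two segments through $\ReLU(z)$, and $T_k$ is constant on them. So each path-connected subset of $L_{k+1,\emptyset}$ has path-connected preimage in $L_{k,D}$. Downward induction shows that $\Omega$ and every $B_v$ are connected. Given at most two neurons in each layer, applying the maps $R_D$ successively to a point of $L_{d,D}$ produces an input at which they all vanish. This covers every edge and every 4-cycle.
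\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:connected}]
Consider the four-neuron function
$$P(s,y)=\ReLU(s+2y)+\ReLU(s-2y)-\tfrac12\ReLU(s+y+1)-\tfrac12\ReLU(s-y+1).$$
Let $Q$ be the sum of its first two terms. Convexity gives $\ReLU(s+y)+\ReLU(s-y)\le Q$, so $P\ge Q/2-1\ge s/2+|y|-1$. Hence
$$\max\bigl(P,\,-(s+|y|+1)\bigr)\ge H-1,\qquad H=\max\bigl(s/2+|y|,\,-s-|y|\bigr).$$
The function $H$ is positively homogeneous and positive off the origin, and $K=\{H\le2\}$ lies in $[-8,4]\times[-6,6]$. Outside $K$, $H-1$ is at least a positive multiple of $1+|s|+|y|$. So after any small perturbation of the parameters of $P$, at each point outside $K$ either $P>0$ or the last two neurons are inactive. In either case $P\ge0$. Also, each of the four lines passes through one of the points $(0,0)$ and $(-\frac23,\pm\frac13)$, at which $P\le-\frac13$.

Take two copies of the four neurons, with $(s,y)=(\pm x_1-11,\,x_2)$, and let $K^\pm$ be the corresponding copies of $K$. On each $K^\pm$, the preactivations of the other group are at most $-2$. Define the second layer by
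$$z_i=b_i+P_i^++P_i^-\quad(i=1,2),\qquad z_3=-(b_3+P_3^++P_3^-),$$
where $P_i^\pm$ is a copy of $P$ on the group $\pm$, and $(b_1,b_2,b_3)=(\frac14,\frac14,\frac15)$. Now perturb all weights and biases slightly.

Outside $K^+\cup K^-$ we have $z_1,z_2>0>z_3$, and inside we have $z_1+z_3>0$. So some second-layer neuron is active at every input. For almost all parameters, distinct activation patterns then give distinct affine functions, and the Linear Regions Assumption holds, also in its original form. By the intermediate value theorem, each of the eight lines meets each second-layer boundary. Regularity and generic weights hold almost everywhere.

Keep all other parameters, and replace $z_1,z_2$ by
$$\tilde z_1=b_1+P_1^++\tfrac{b_1}{b_2}P_2^-,\qquad\tilde z_2=b_2+P_2^++\tfrac{b_2}{b_1}P_1^-.$$
On $K^+$ nothing changes. On $K^-$ the two preactivations are exchanged up to positive factors, and elsewhere both remain positive. Thus $\tilde B=B$. The replacement is a smooth involution fixing the unperturbed network, so it preserves null sets. For $u$ in the group $+$ and $u'$ in the group $-$, the new network has the cross-ratio
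$$\frac{\tilde w_{u3}\tilde w_{u'1}}{\tilde w_{u1}\tilde w_{u'3}}=\frac{b_1}{b_2}\cdot\frac{w_{u3}w_{u'2}}{w_{u1}w_{u'3}}.$$
For almost all parameters this differs from every cross-ratio of the original weights. Permutation, scaling and signs preserve the set of cross-ratios, so the two networks are inequivalent.

Finally, restrict to $b_1=b_2$ and $a_1=a_2$. Regularity is invariant under scaling and does not involve the output weights, so it still holds almost everywhere, as do (G1), (G2) and the inequivalence. Condition (G2) makes all gains nonzero. The two networks now compute the same function: on $K^\pm$ by the exchange, and elsewhere because $\tilde z_1+\tilde z_2=z_1+z_2$.
\end{proof}

\end{document}
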